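# Rate-optimal quantile regression by smoothing along unknown curves

Claude

*Autonomous unpublished manuscript*

**Summary.** A conditional quantile can be estimated by smoothing the quantile curve, or by smoothing the conditional distribution function and inverting it. The two existing double kernel local linear estimators take one route each. We show that neither is superior: for any deterministic vanishing bandwidths, each has worst-case error of order at least $n^{-1/3}$ over models that are exactly linear for the other. We then construct one estimator that is rate optimal for both kinds of model and for a larger class. In this class the distribution function is smooth of order $s\ge1$ along some *unknown* Lipschitz family of equally smooth curves. With $d$ covariates, a positive Lipschitz design density and a bounded, locally bounded below response density, the estimator attains the rate $n^{-s/(2s+d)}$ at every point and $(\log n/n)^{s/(2s+d)}$ uniformly. It needs a bound on the constants in these conditions. Its quantile curves never cross, and its cost is polynomial in $n$. The uniform rate can be attained knowing only an upper bound on $s$.

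*Keywords:* Distribution regression; Double kernel; Journé's lemma; Minimax rate; Structural adaptation

## 1. Introduction

Let $F(y|x)$ be the distribution function of a response $Y$ given $X=x$, and $q_\beta(x)$ its $\beta$th quantile. One can fit local polynomials to $q_\beta$ directly (Chaudhuri, 1991), or fit them to $F(y|\cdot)$ and invert (Yu and Jones, 1998, Hall *et al.*, 1999). Which to prefer is a long-standing question, in parametric models too (Peracchi, 2002, Koenker *et al.*, 2013). Jones and Yu (2007) derived a double kernel estimator of the first kind from a local likelihood. On simulation evidence they recommended it over the double kernel estimator of the second kind, while stating the same asymptotic theory for both.

The two methods in fact pool the data along different curves in the $(x,y)$ plane. The first follows quantile curves and the second follows horizontal lines. Removing an estimated location and scale before smoothing (Veraverbeke *et al.*, 2014) amounts to a third choice of curves. Each choice suits some distributions and fails for others. This paper asks whether one can do as well as a statistician who is told which curves to use.

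In terms of rates of convergence the answer, Theorem 2, is yes. Suppose that $F$ is smooth along some Lipschitz family of smooth curves, and that the design and response densities satisfy the conditions of Section 2. Then a single estimator attains the optimal pointwise and uniform rates. Neither $q_\beta$ nor $F(y|\cdot)$ need be better than Lipschitz, and the response density need not be continuous. Theorem 1 shows that both double kernel estimators fall short of this by a power of $n$. It also shows that the problem has no solution if the family is replaced by one curve.

The optimal rates previously available, as far as we know, prescribe the family of curves. For example, Guerre and Sabbah (2012) obtain the uniform rate when the quantile curves are smooth and the conditional density is Lipschitz. We know of no pointwise or uniform result covering even the union of the two classical models. Smoothness along unknown curves has been exploited for images, under integrated loss, by Le Pennec and Mallat (2005). Pointwise adaptation to an unknown *linear* direction is studied by Goldenshluger and Lepski (2008), Lepski and Serdyukova (2013) and Serdyukova (2026). In those regression problems the unknown direction costs a logarithmic factor. Here an unknown infinite-dimensional family costs only a constant.

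Two ideas are borrowed. The comparison of candidate curves in pairs descends from Goldenshluger and Lepski (2008). Our main geometric lemma is a version of the lemma of Journé (1988), that a function smooth along two transverse foliations is smooth. We use his interpolation on a curvilinear grid, with an iteration in the manner of Campanato (1964), and obtain a form that tolerates errors and is uniform in the angle between the foliations.

Section 2 defines the class of distributions. Section 3 treats the two earlier estimators (Section 3.1), the new one (Section 3.2), its computation (Section 3.3), its theory (Section 3.4) and unknown smoothness (Section 3.5). Section 4 discusses limitations. The theorems are proved in the Appendix.

## 2. The class of distributions

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in[0,1]^d\times\mathbb R$. We speak of curves $y=c(x)$ even when $d>1$, and $|\cdot|$ is the maximum norm. Fix an integer $k\ge1$, a smoothness $s\in[1,k+1]$ and a bound $L\ge2$. For a polynomial $p(x)=\sum_\alpha p_\alpha(x-x_0)^\alpha$ write
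$$\|p\|_r=\sum_\alpha|p_\alpha|\,r^{\alpha_1+\dots+\alpha_d}.$$
Call a function $g$ *smooth at $x_0$* if there is a polynomial $p$ of degree at most $k$, with $p(x_0)=0$ and $\|p\|_1\le L$, such that
$$|g(x)-g(x_0)-p(x)|\le L|x-x_0|^s,\qquad x\in[0,1]^d .$$
Call $F$ *ruled at $(x_0,y_0)$* if there are curves $c_t$, $|t|\le1/L$, satisfying
$$c_t(x_0)=y_0+t,\qquad |c_t(x)-c_{t'}(x)|\le L|t-t'|,\tag{2.1}$$
such that $c_t$ and $x\mapsto F\{c_t(x)|x\}$ are both smooth at $x_0$ for every $t$. The curves may depend on $(x_0,y_0)$.

Let $J$ be a compact interval of response values. Our conditions are:

1. the density of $X$ lies between $1/L$ and $L$ and has Lipschitz constant at most $L$;
2. the conditional density satisfies $f(y|x)\le L$;
3. $F$ is ruled at every $(x,y)$ with $y$ within $1/L$ of $J$;
4. $f(y|x)\ge1/L$ for $y\in J$.

With $L$ large enough, Condition (3) holds in each of the following cases. The assumptions are needed only for curves passing near $[0,1]^d\times J$.

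(a) The functions $F(y|\cdot)$ lie in a Hölder ball of order $s$. Take $c_t$ constant.

(b) The quantile curves lie in such a ball, and the density along them is bounded above and below. Take $c_t$ to be the quantile curve through $(x_0,y_0+t)$.

(c) $Y=c(X,U)$, where $c(x,\cdot)$ increases with slopes bounded above and below, and the functions $c(\cdot,u)$ and $\Pr(U\le u|X=\cdot)$ lie in such a ball. Take the curves $c(\cdot,u)$.

Case (c) says that some unknown covariate-dependent transformation of the response has a distribution that varies smoothly. It gives (a) when $U=Y$, and (b) when $U$ is independent of $X$. Location and scale adjustment corresponds to $c$ affine in $u$.

## 3. Estimation along unknown curves

### 3.1. The two predecessors

In this subsection $d=1$. Let $K$ be a bounded symmetric density and $G$ a continuous symmetric distribution function, both supported on $[-1,1]$. Put $v_i^{(m)}=(X_i-x)^mK\{(X_i-x)/h\}$ and $S_m=\sum_iv_i^{(m)}$. The estimator of Jones and Yu (2007) is the value of $\mu$ in a solution of
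$$\sum_i v_i^{(m)}\Big[G\Big\{\frac{\mu+\mu_1(X_i-x)-Y_i}{\sigma}\Big\}-\beta\Big]=0,\qquad m=0,1.\tag{3.1}$$
That of Yu and Jones (1998) solves
$$\sum_i\big(v_i^{(0)}S_2-v_i^{(1)}S_1\big)\Big\{G\Big(\frac{\mu-Y_i}{\sigma}\Big)-\beta\Big\}=0.\tag{3.2}$$
Any rule based on the observations in the window may be used to choose among solutions, or to supply a value if there is none.

These estimators are not asymptotically equivalent. In the model $Y=bX+N(0,1)$, the error of (3.1) does not depend on $b$, which is absorbed by $\mu_1$. The bias common to both in Theorem 1 of Jones and Yu (2007) involves $\partial^2F/\partial x^2=b^2\Phi''\{\Phi^{-1}(\beta)\}$. That formula therefore cannot hold for (3.1).

The difference can affect the rate. Translate the design interval, and consider models in which $X$ is uniform on $[-\frac12,\frac12]$, $f(y|x)\le1$, $f(y|x)\ge1/16$ for $|y|\le1$, and $|q_{1/2}(0)|\le\frac12$. Among these, let

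- $\mathcal D$ contain those with $F(y|\cdot)$ affine for every $|y|\le1$;
- $\mathcal Q$ contain those whose quantile curves are all lines of slope one;
- $\mathcal M$ contain those whose median curve is a line of slope one.

Both $\mathcal D$ and $\mathcal Q$ satisfy Conditions (1)–(4) for every $k$ and $s$, with $J=[-\frac12,\frac12]$ and $L=16$. Call an estimator $T_n$ *slow* on a class if, for some $c>0$,
$$\liminf_{n\to\infty}\ \sup\ \Pr\{|T_n-q_{1/2}(0)|\ge cn^{-1/3}\}>0,$$
the supremum being over the class.

**Theorem 1.** *Let $x=0$ and $\beta=1/2$.*

*(i) For any deterministic bandwidths $h\to0$ and $\sigma\to0$, estimator (3.1) is slow on $\mathcal D$ and estimator (3.2) is slow on $\mathcal Q$.*

*(ii) Every estimator is slow on $\mathcal D\cup\mathcal M$.*

By (ii), a method that improves on $n^{-1/3}$ whenever the target quantile curve alone is linear must fail on $\mathcal D$. The neighbouring curves in (2.1) are what make a reconciliation possible.

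### 3.2. The method

It is not enough to pick a curve along which a polynomial fits the data well. The surface $F$ may have a narrow ridge that follows the right curves. A wrong curve crosses the ridge too quickly to detect it, yet the ridge changes $F$ at the crossing point. We deal with this in stages, each of which halves the error.

The method uses a small constant $\lambda$ and large constants $C_1$ and $M$. They depend only on $d,k,L$ and are fixed in the Appendix. Put
$$\varepsilon_j=2^{-j},\qquad r_j=(\varepsilon_j/M)^{1/s},\qquad \tau_j=\varepsilon_j/M^{1/2},$$
and let $j_n$ be the largest $j$ with $\varepsilon_j\ge n^{-s/(2s+d)}$. A *lattice polynomial* has coefficients in $n^{-1}\mathbb Z\cap[-n,n]$, and "first" refers to a fixed ordering of these. Estimates $\hat F_j$ are defined at *grid points*, whose coordinates lie in $n^{-1}\mathbb Z$. They are extended to other points by rounding coordinates down. Start with $\hat F_0\equiv\frac12$.

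To update at a grid point $z$, move the origin to $z$ and reflect covariate axes so that the cubes $Q(r)=[0,r]^d$, $r\le\frac12$, lie in the design region. A *$j$-ladder about $\gamma$* is a sequence of curves
$$\gamma_t=t+p_t,\qquad t\in\tau_j\mathbb Z,\quad |t|<9Lr_j+\tau_j,$$
where the $p_t$ are lattice polynomials of degree at most $k$ that vanish at $0$, and
$$p_0=\gamma,\qquad\|p_{t+\tau_j}-p_t\|_{r_j}\le\lambda\tau_j.\tag{3.3}$$
The ladder *fits* if each function $\hat F_j\{\gamma_t(x)|x\}$ is within $2\varepsilon_j$ on $Q(r_j)$ of a lattice polynomial of degree at most $k$. Write $\varepsilon=\varepsilon_j$ and $r=r_j$.

*Step 1: list the candidates.* Let $\mathcal V$ be the set of lattice polynomials $\gamma$ with $\|\gamma\|_1\le L$ that have a fitting $i$-ladder for every $i\le j$.

*Step 2: remove a polynomial trend.* Let $\gamma^\circ$ be the first member of $\mathcal V$, and put
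$$w=r^s+\max_{\gamma,\gamma'\in\mathcal V}\|\gamma-\gamma'\|_r,\qquad B=\{(x,y):x\in Q(r),\ |y-\gamma^\circ(x)|\le5w\}.$$
Let $P(x,y)$ be the first lattice polynomial of degree at most $N=k(k+1)$, in the variables $x/r$ and $\{y-\gamma^\circ(x)\}/w$, such that $|\hat F_j-P|\le(C_1+2)\varepsilon$ on $B$.

*Step 3: choose a curve.* For any curve $\gamma$, let $R_\ell(\gamma)$ be the average of
$$I\{Y_i\le\gamma(X_i)\}-P\{X_i,\gamma(X_i)\}$$
over the observations with $X_i\in Q(\ell)$. Let $\hat\gamma$ be the first $\gamma\in\mathcal V$ such that
$$|R_{\lambda r}(\gamma'+b)-R_{\lambda r}(\gamma')|\le\varepsilon/25\quad\text{for all }\gamma'\in\mathcal V\text{ and real }|b|\le\lambda\|\gamma-\gamma'\|_{\lambda r}.\tag{3.4}$$

*Step 4: update.* Let $\hat F_{j+1}(z)$ be the point of $[0,1]\cap[\hat F_j(z)-\varepsilon,\hat F_j(z)+\varepsilon]$ nearest to $P(z)+R_{\lambda^2r}(\hat\gamma)$. If any step cannot be carried out, put $\hat F_{j+1}(z)=\hat F_j(z)$.

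Finally, in the original coordinates, set $\hat F=\hat F_{j_n}$ and
$$\hat q_\beta(x)=\inf\{y\in J:\hat F(y|x)\ge\beta\},\tag{3.5}$$
with $\inf\emptyset=\max J$. For every data set this is nondecreasing in $\beta$, so the estimated quantile curves cannot cross.

The reasoning behind the steps is as follows. If two different candidates survive Step 1, the graph of $F$ is nearly doubly ruled. This forces it to be nearly polynomial between them, so Step 2 succeeds. On a smaller cube, what remains is nearly constant along the right curves. Any other curve cuts across these, so averaging along it smooths in the response direction, as a second kernel would. A small vertical shift then has little effect. Condition (3.4) retains $\gamma$ only if every rival behaves in this way.

### 3.3. Computation

For fixed $d,k,L$ and $J$, the number of real arithmetic operations and comparisons is polynomial in $n$. There are $O(\log n)$ stages and polynomially many lattice polynomials. By (A.9) below, only grid points within a bounded distance of $[0,1]^d\times J$ are needed.

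Because (3.3) links only consecutive curves, finding a fitting ladder is a search for a path in a graph of polynomial size. A bound over $Q(r)$ or $B$ is checked one grid cell at a time. The left-hand side of (3.4) is checked on at most $n+1$ intervals of $b$, on each of which $R_{\lambda r}(\gamma'+b)$ is a polynomial. Each such check involves a bounded number of polynomial inequalities, of bounded degree, in a bounded number of variables. It therefore takes a bounded number of operations (Tarski, 1951).

### 3.4. Theory

Write $D(x)=\sup_{y\in J}|\hat F(y|x)-F(y|x)|$.

**Theorem 2.** *Under Conditions (1)–(3) there are $C,c>0$, depending only on $d,k,L$, such that for all $n\ge2$, $x\in[0,1]^d$ and $0<t\le1$,*
$$\Pr\{D(x)>t\}\le C\exp(-cnt^{2+d/s}),\tag{3.6}$$
$$\Pr\{\sup_xD(x)>t\}\le Ct^{-d/s}\exp(-cnt^{2+d/s}).\tag{3.7}$$
*If Condition (4) also holds, then*
$$E\sup_\beta|\hat q_\beta(x)-q_\beta(x)|^2\le Cn^{-2s/(2s+d)},$$
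$$E\sup_{x,\beta}|\hat q_\beta(x)-q_\beta(x)|^2\le C(\log n/n)^{2s/(2s+d)},\tag{3.8}$$
*the suprema being restricted to $q_\beta(x)\in J$.*

Boundary points are included. Taking $k=1$ and $s=2$ gives error of order $n^{-2/5}$ on $\mathcal D\cup\mathcal Q$, where both predecessors are slow.

If $J$ has nonempty interior and $L$ is large enough, neither rate can be improved, even when the curves are known to be horizontal. The class then contains the models $Y=m(X)+N(0,1)$ with $m$ in a small Hölder ball about the midpoint of $J$. The lower bounds of Stone (1980, 1982) apply to $m=q_{1/2}$.

No logarithm appears in the pointwise rate because all the averages used near $x$ are controlled by one Vapnik–Chervonenkis (VC) class of sets lying over a single small cube.

### 3.5. Bandwidth selection

The bandwidths $r_j$ depend on $s$. For uniform loss, the method of Lepski (1991) removes this dependence.

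**Corollary.** *There is a non-crossing estimator, depending only on $d,k,L,J$, that satisfies (3.8) for every $s\in[1,k+1]$ for which Conditions (1)–(4) hold.*

*Proof.* Compute $\hat F^{(l)}$ for each $s_l=1+l/\log n$ in $[1,k+1]$, $l=0,1,\dots$. Put $\psi_l=C'(\log n/n)^{s_l/(2s_l+d)}$ with $C'$ large. Choose the largest $l$ such that $|\hat F^{(l)}-\hat F^{(l')}|\le2\psi_{l'}$ on $[0,1]^d\times J$ for all $l'\le l$, and apply (3.5).

Let $l^*$ be the last index with $s_{l^*}\le s$. Condition (3) persists when $s$ is reduced. So, by (3.7), outside an event of probability $O(1/n)$ each $\hat F^{(l)}$ with $l\le l^*$ has error at most $\psi_l$. The chosen index is then at least $l^*$, and the error is at most $3\psi_{l^*}\le C(\log n/n)^{s/(2s+d)}$. Inequality (A.10) transfers this to quantiles. ∎

## 4. Closing remarks

As far as rates are concerned, and under Conditions (1)–(4), one need not choose between quantile regression, distribution regression and their transformed versions. The difference between the two double kernel methods is real, but it does not rank them.

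There are three limitations. First, Theorem 1 is a worst-case statement, based on densities with narrow features. For one fixed and jointly smooth $F$, both double kernel estimators have the usual local linear rate. Second, the new estimator uses the bound $L$. Third, its constants and the exponent in its running time are large. It shows what is attainable, and we do not propose it for data analysis as it stands. A simplified form of (3.4), applied to a few fitted families of curves, may be worth studying for that purpose.

## References

Bousquet, O. (2002) A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris*, **334**, 495–500.

Campanato, S. (1964) Proprietà di una famiglia di spazi funzionali. *Ann. Scuola Norm. Sup. Pisa*, **18**, 137–160.

Chaudhuri, P. (1991) Nonparametric estimates of regression quantiles and their local Bahadur representation. *Ann. Statist.*, **19**, 760–777.

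Davydov, Y.A., Lifshits, M.A. and Smorodina, N.V. (1998) *Local Properties of Distributions of Stochastic Functionals*. Providence: American Mathematical Society.

Goldenshluger, A. and Lepski, O. (2008) Universal pointwise selection rule in multivariate function estimation. *Bernoulli*, **14**, 1150–1190.

Guerre, E. and Sabbah, C. (2012) Uniform bias study and Bahadur representation for local polynomial estimators of the conditional quantile function. *Econometric Theory*, **28**, 87–129.

Hall, P., Wolff, R.C.L. and Yao, Q. (1999) Methods for estimating a conditional distribution function. *J. Amer. Statist. Assoc.*, **94**, 154–163.

Jones, M.C. and Yu, K. (2007) Improved double kernel local linear quantile regression. *Statist. Modelling*, **7**, 377–389.

Journé, J.-L. (1988) A regularity lemma for functions of several variables. *Rev. Mat. Iberoam.*, **4**, 187–193.

Koenker, R., Leorato, S. and Peracchi, F. (2013) Distributional vs. quantile regression. CEIS Tor Vergata Research Paper 300.

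Le Pennec, E. and Mallat, S. (2005) Bandelet image approximation and compression. *Multiscale Model. Simul.*, **4**, 992–1039.

Lepski, O.V. (1991) Asymptotically minimax adaptive estimation I. *Theory Probab. Applic.*, **36**, 682–697.

Lepski, O. and Serdyukova, N. (2013) Adaptive estimation in the single-index model via oracle approach. *Math. Meth. Statist.*, **22**, 310–332.

Peracchi, F. (2002) On estimating conditional quantiles and distribution functions. *Comput. Statist. Data Anal.*, **38**, 433–447.

Serdyukova, N. (2026) Pointwise minimax lower bounds under a multi-index constraint: the price of an unknown orientation. arXiv:2610.19208.

Stone, C.J. (1980) Optimal rates of convergence for nonparametric estimators. *Ann. Statist.*, **8**, 1348–1360.

Stone, C.J. (1982) Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, **10**, 1040–1053.

Tarski, A. (1951) *A Decision Method for Elementary Algebra and Geometry*. Berkeley: University of California Press.

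Tsybakov, A.B. (2009) *Introduction to Nonparametric Estimation*. New York: Springer.

van der Vaart, A.W. and Wellner, J.A. (1996) *Weak Convergence and Empirical Processes*. New York: Springer.

Veraverbeke, N., Gijbels, I. and Omelka, M. (2014) Preadjusted non-parametric estimation of a conditional distribution function. *J. R. Statist. Soc. B*, **76**, 399–438.

Yu, K. and Jones, M.C. (1998) Local linear quantile regression. *J. Amer. Statist. Assoc.*, **93**, 228–237.

## Appendix: proofs of Theorems 1 and 2

Let $\nu$ be the law of $(X,Y)$ and $\nu_n$ its empirical version. We use three standard results.

- *Two-point bound* (Tsybakov, 2009, Theorem 2.2). Suppose that two laws of the data have Kullback–Leibler divergence at most $C$ and targets at least $2\delta$ apart. Under one of them, any estimator errs by at least $\delta$ with probability at least $e^{-C}/4$.
- *Maximal inequality* (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). For a fixed function $g$ and a VC class of sets $S$, $E\sup_S|\int_Sg\,d(\nu_n-\nu)|\le C(n^{-1}\int g^2d\nu)^{1/2}$. Here $C$ depends only on the VC dimension.
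- *Concentration* (from the last result and Bousquet, 2002). If all the sets lie in one set of probability at most $p$, and $np\ge1$, then
$$\Pr\Big\{\sup_S|\nu_n(S)-\nu(S)|>C(p/n)^{1/2}+t\Big\}\le\exp\{-cnt^2/(p+t)\}.\tag{A.1}$$

### A.1. Proof of Theorem 1

Let $F_0$ be the model $Y=X+U$, with $U$ uniform on $[-2,2]$ and independent of $X$. Take a smooth $\varphi$ supported on $[-1,1]$, with $0\le\varphi\le\varphi(0)=\frac14$ and $|\varphi'|\le\frac12$. For small $a>0$ define
$$F_1(y|x)=F_0(y|x)+\tfrac a4\varphi(y/a),\qquad F_2(y|x)=F_0(y|x)+\tfrac a4\varphi\{(y-x)/a\}.$$
Then $F_1\in\mathcal D$ and $F_2\in\mathcal Q$. In both, the median at $0$ solves $y+a\varphi(y/a)=0$, and so is at most $-a/6$.

For (ii), let $a=n^{-1/3}$. Rescale the conditional density of $F_1$ on each side of the line $y=x$ so that each side has mass $\frac12$. The new model is in $\mathcal M$ and has median $0$ at $0$. The density is multiplied by $1+O(a)$ when $|x|\le a$ and is otherwise unchanged. The divergence between the samples is thus $O(na^3)=O(1)$, and the two-point bound applies.

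For (i), let $W$ be a large constant. Suppose first that $h\le Wn^{-1/3}$. Compare $F_0$ with the model in which the density of $U$ is multiplied by $1+n^{-1/3}$ on $[-2,-\frac32]$ and by $1-n^{-1/3}$ on $[\frac32,2]$. Both models lie in $\mathcal D\cap\mathcal Q$, and their medians differ by $n^{-1/3}/2$. The observations in the window have divergence $O(nh\,n^{-2/3})=O(W)$, so the two-point bound applies again.

Now suppose that $h>Wn^{-1/3}$, and take $a=hW^{-1/2}\ge n^{-1/3}$. Then
$$(nh)^{-1/2}+a^2/h\le2aW^{-1/2}.\tag{A.2}$$
Define $\Psi=(\Psi_0,\Psi_1)$ by
$$\Psi_m(\mu,\mu_1)=\frac1{nh}\sum_iK(X_i/h)(X_i/h)^m\big[G\{(\mu+\mu_1X_i-Y_i)/\sigma\}-\tfrac12\big].$$
The term in $G$ is a mixture of indicators of half-planes. Hence $E\sup|\Psi-E\Psi|\le C(nh)^{-1/2}$. Here and in the rest of this proof, constants do not depend on $W$.

Consider (3.1) under $F_1$, and put $\theta=(\mu,h(\mu_1-1))^T$. For $|\theta|\le a$,
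$$E\Psi=\tfrac14\,\mathrm{diag}\Big(1,\int t^2K(t)\,dt\Big)\theta+O(a^2/h).$$
The first term is the exact contribution of $F_0$. The second holds because a line of slope at least $\frac12$ meets the ridge $|y|\le a$ over an interval of length at most $4a$. By (A.2), for large $W$, with probability at least $\frac12$ we have $\theta^T\Psi>0$ whenever $|\theta|=a/12$. As $\Psi$ is the gradient of a convex function of $\theta$, it then has a zero, and all its zeros have $|\theta|<a/12$. The error is at least $a/12$.

Consider (3.2) under $F_2$. The equation is $\Psi_0(\mu,0)=(hS_1/S_2)\Psi_1(\mu,0)$, and by continuity it has a solution with probability tending to one. Its right-hand side is $O_P\{(nh)^{-1/2}\}$ uniformly in $\mu$, since $ES_1=0$. A horizontal line meets the ridge over an interval of length at most $2a$. So $E\Psi_0(\mu,0)$ is within $O(a^2/h)$ of a nondecreasing function that equals $\mu/4$ on $[-1,1]$. By (A.2), for large $W$, with probability at least $\frac12$ there is a solution and all solutions have $|\mu|<a/12$. ∎

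### A.2. Three lemmas

From now on $C$, $c$ and the constants in $O(\cdot)$ depend only on $d,k,L$. Until Section A.4 they do not depend on $\lambda$ or $M$. We choose $C_1$ first, then $\lambda\le\frac13$, then $M$. We may assume $n\ge M^2$, since smaller $n$ are covered by enlarging $C$ in Theorem 2. For $j\le j_n$ this gives
$$1/n\le\varepsilon_j/M=r_j^s\le\min(r_j,\tau_j).$$

For polynomials of bounded degree, $\sup_{Q(r)}|p|\le\|p\|_r\le C\sup_{Q(r)}|p|$, and the Lipschitz constant of $p$ on $Q(r)$ is at most $C\|p\|_r/r$. If $p(0)=0$ and $\rho\le1$, then $\|p\|_{\rho r}\le\rho\|p\|_r$.

Extend each $j$-ladder to real $|t|\le9Lr_j$ by interpolating $p_t$ linearly in $t$, and call the resulting curves its *leaves*. They satisfy
$$\|p_t-p_{t'}\|_{r_j}\le\lambda|t-t'|.\tag{A.3}$$
On $Q(r_j)$ each leaf is within $2\tau_j$ of a curve of the ladder. Say that a $j$-ladder has *error $\eta$* if, along each leaf, $F$ is within $\eta$ on $Q(r_j)$ of a polynomial in $x$ of degree at most $k$.

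**Lemma 1.** *Let $F$ be ruled at the origin, and let $M$ be large enough given $\lambda$. There is a lattice polynomial $\gamma^*$, with $\|\gamma^*\|_1\le L$, that has for every $j\le j_n$ a $j$-ladder with error $C\tau_j$. This ladder fits if $|\hat F_j-F|\le\varepsilon_j$ along its curves over $Q(r_j)$.*

*Proof.* Let $T_t$ be the polynomial in the definition of smoothness of $c_t$. Obtain $p_t$ by rounding its coefficients towards zero, and let $\gamma^*=p_0$. Drop the suffix $j$. For large $M$ all the required $t$ have $|t|\le1/L$, and $R=\tau^{1/s}\le\frac12$.

By (2.1), on $Q(R)$ we have $|T_{t+\tau}-T_t|\le L\tau+\tau+2LR^s\le4L\tau$. This difference vanishes at $0$, and $r/R=M^{-1/(2s)}$. Therefore
$$\|p_{t+\tau}-p_t\|_r\le C\tau r/R+C/n\le C\tau M^{-1/(2k+2)}\le\lambda\tau .$$
On $Q(r)$ the curve $t+p_t$ is within $Cr^s$ of $c_t$. By Condition (2), $F$ along it is within $Cr^s\le\varepsilon$ of a lattice polynomial of degree at most $k$. This proves the last claim. Passing to the other leaves adds at most $2L\tau$. ∎

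The next lemma is the approximate form of Journé's lemma.

**Lemma 2.** *There are constants $C_1,\lambda_1>0$ such that the following holds for all $\lambda\le\lambda_1$ and $M\ge2^{k+1}$. Let $\|\gamma\|_1,\|\gamma'\|_1\le L$, and suppose that both curves have an $i$-ladder with error $4\varepsilon_i$ for each $i\le j$. Put $v_i=\|\gamma'-\gamma\|_{r_i}$ and*
$$B_i=\{(x,y):x\in Q(r_i),\ |y-\gamma(x)|\le12(v_i+r_i^s)\}.$$
*Then $F$ is within $C_1\varepsilon_j$ on $B_j$ of a polynomial of degree at most $k+1$ in $x$ and $y-\gamma(x)$.*

*Proof.* Let $E_i\le1$ be the error of best uniform approximation on $B_i$ by such polynomials. We shall find a constant integer $m$ such that
$$E_{i+m}\le2^{-m-1}E_i+C\varepsilon_i,\qquad i\le j.\tag{A.4}$$
Then $E_{i+m}/\varepsilon_{i+m}\le\frac12E_i/\varepsilon_i+C$. Since $E_i/\varepsilon_i\le2^m$ for $i<m$, the lemma follows.

If $v_i\le\varepsilon_i$, the polynomial that approximates $F$ along $\gamma$ gives $E_{i+m}\le E_i\le(4+24L)\varepsilon_i$. So suppose that $v_i>\varepsilon_i$.

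*Rescaling.* Use the coordinates $\xi=x/r_i\in[0,1]^d$ and $\zeta=\{y-\gamma(x)\}/v_i$. The curve $\gamma'$ becomes $\zeta=p(\xi)$, with $p(0)=0$ and $\|p\|_1=1$. Since $v_i\le2Lr_i$, (A.3) shows that the two ladders contain leaves $\zeta=a_t(\xi)$ and $\zeta=b_t(\xi)$, $|t|\le1$, which are continuous in $t$ and satisfy
$$|a_t-t|\le\lambda,\qquad|b_t-t-p|\le\lambda.$$
These leaves lie in $B_i$. Let $u$ be $F$ minus its best approximation on $B_i$. Along each leaf, $u$ is within $4\varepsilon_i$ of a polynomial in $\xi$ of degree at most $N$, and this polynomial is bounded by $E'=E_i+4\varepsilon_i$.

*An interpolation formula.* By compactness of the set of possible $p$, there are a coordinate direction and a subcube of side $c$ on which the derivative of $p$ in that direction is at least $c$ in absolute value. In the middle third of this subcube place a translate $\{\xi_l\}$ of a fixed set of nodes on which interpolation of degree $N$ is uniquely solvable. For small $\zeta$, move $\xi_l$ in the chosen direction to the point $\xi_l(\zeta)$ at which
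$$p\{\xi_l(\zeta)\}-p(\xi_l)=\zeta.$$
There is a constant $c'\le\frac12$ such that, whenever all $|\zeta_l|\le2c'$, the nodes $\xi_l(\zeta_l)$ exist and their interpolation determinant is bounded away from zero. These nodes, and their Lagrange polynomials $\Lambda_l$, have derivatives in $\xi$ and the $\zeta_l$ bounded by $C$ up to order $k+2$.

Let $\pi_l$ be the polynomial approximating $u$ along $b_{t_l}$, where $t_l=-p(\xi_l)$. Define
$$H(\xi;\zeta_1,\zeta_2,\dots)=\sum_l\Lambda_l(\xi;\zeta_1,\zeta_2,\dots)\,\pi_l\{\xi_l(\zeta_l)\}.$$
Its derivatives up to order $k+2$ are bounded by $CE'$.

Let $\lambda\le c'/3$, and take any point $(\xi,\zeta)$ with $|\zeta|\le c'$. By continuity it lies on some leaf $a_t$, and $|a_t-\zeta|\le2\lambda$ on the whole cube. At $\xi_l(\zeta')$, the difference $b_{t_l}-a_t$ is within $3\lambda$ of $\zeta'-\zeta$. It therefore vanishes for some $\zeta'=\zeta_l$ with $|\zeta_l-\zeta|\le3\lambda$. At this crossing of two leaves, the polynomial approximating $u$ along $a_t$ is within $8\varepsilon_i$ of $\pi_l$. Lagrange's formula for that polynomial gives
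$$u(\xi,\zeta)=H(\xi;\zeta_1,\zeta_2,\dots)+O(\varepsilon_i)=H(\xi;\zeta,\zeta,\dots)+O(\varepsilon_i+\lambda E').$$

*Passing to a smaller scale.* Put $\rho=2^{-m/s}$, with $m$ so large that $24\rho\le c'$. We have $v_{i+m}\le\rho v_i$ and $r_{i+m}^s\le\rho\varepsilon_i\le\rho v_i$. Hence $B_{i+m}$ lies in $\{|\xi|\le\rho,\ |\zeta|\le24\rho\}$. Replace $H(\xi;\zeta,\zeta,\dots)$ by its Taylor polynomial of degree $k+1$ at the origin. This yields
$$E_{i+m}\le C(\rho^{k+2}+\lambda)E_i+C\varepsilon_i,$$
with $C$ independent of $m$. Since $\rho^{k+2}\le2^{-m}2^{-m/(k+1)}$, taking $m$ large and then $\lambda_1$ small gives (A.4). ∎

The last lemma is an elementary case of the continuity of image measures in total variation (see Davydov *et al.*, 1998). In what follows $\xi$ is uniform on $[0,1]^d$, and $E_\xi$ is expectation over it.

**Lemma 3.** *For each $\theta>0$ there is $\eta=\eta(\theta,d,k)>0$ with the following property. Let $p$ be a polynomial of degree at most $k$ with $p(0)=0$. Let $\sup|g|$ and the Lipschitz constant of $g$ be at most $\eta\|p\|_1$. Then, for every bounded continuous $A$,*
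$$|E_\xi A\{p(\xi)+g(\xi)\}-E_\xi A\{p(\xi)\}|\le\theta\sup|A|.$$

*Proof.* The case $p=0$ is trivial, so rescale to $\|p\|_1=\sup|A|=1$. A polynomial close to $p$ is itself of the form $p+g$. By compactness it is therefore enough to find $\eta$ for each fixed $p$.

The zero set of $\nabla p$ is closed and null. Choose a smooth $0\le\chi\le1$, compactly supported in the open cube away from that set, with $\int(1-\chi)\le\theta/4$. Put $V=\chi\nabla p/(\nabla p\cdot\nabla p)$, and let $\bar A$ be an antiderivative of $A$. Integration by parts gives
$$\int A(p+g)\,(\chi+\nabla g\cdot V)=-\int\bar A(p+g)\,\mathrm{div}\,V.$$
Subtracting the same identity with $g=0$, we obtain
$$\Big|\int\chi\{A(p+g)-A(p)\}\Big|\le C\eta\int(|V|+|\mathrm{div}\,V|).$$
This is at most $\theta/2$ for small $\eta$. The weight $1-\chi$ contributes at most $\theta/2$. ∎

### A.3. One stage of the method

Let $\mathcal S$ be the VC class of sets $\{(x,y):x\in Q,\ ay\le\pi(x)\}$, where $Q$ is an axis-parallel cube, $a\in\{0,1\}$, and $\pi$ is a polynomial of degree at most $kN$.

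**Lemma 4.** *Under Conditions (1) and (2), one can choose $\lambda$, $M$ and $c_0>0$, depending only on $d,k,L$, so that the following holds for $j<j_n$. Suppose that*

- *$F$ is ruled at the grid point $z$;*
- *for each $i\le j$, $|\hat F_i-F|\le\varepsilon_i$ within distance $19Lr_i+2\tau_i$ of $z$;*
- *$|\nu_n(S)-\nu(S)|\le c_0\varepsilon_jr_j^d$ for all $S\in\mathcal S$ whose cube lies in $Q(r_j)$.*

*Then $|\hat F_{j+1}(z)-F(z)|\le\varepsilon_j/10$.*

*Proof.* Take $z$ as origin and drop the suffix $j$. Note that $w\le3Lr$. Over their cubes, the ladders of Step 1 and the box $B$ lie within the stated distances of $z$.

*Steps 1 and 2 succeed.* By Lemma 1, $\gamma^*\in\mathcal V$. Any fitting $i$-ladder about a member of $\mathcal V$ has error $3\varepsilon_i+2L\tau_i\le4\varepsilon_i$. Apply Lemma 2 to $\gamma^*$ and the member of $\mathcal V$ farthest from it in $\|\cdot\|_r$. Then $w\le2(v_j+r^s)$, so $B\subset B_j$.

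In the variables of Step 2, the polynomial from Lemma 2 has degree at most $N$. It is bounded by $1+C_1$ on $B$, so its coefficients are bounded by $C$. Rounding them changes it by at most $C/n\le\varepsilon$. Thus Step 2 finds some $P$, and $u=F-P$ satisfies $|u|\le(C_1+3)\varepsilon$ on $B$.

*The remainder is nearly constant along the true leaves.* Write the leaves from Lemma 1 as $\gamma_t=\gamma^*+t+e_t$, so that $e_0=0$ and $\|e_t-e_{t'}\|_r\le\lambda|t-t'|$. For $|t|\le3w$ they lie in $B$. Along each of them, $u$ is within $C\tau$ of a polynomial of degree at most $kN$ that is bounded by $C\varepsilon$ on $Q(r)$. Put $A(t)=u(0,t)$ for $|t|\le3w$, and extend $A$ continuously by constants. Then $|A|\le C\varepsilon$, and
$$u\{x,\gamma_t(x)\}=A(t)+O(\lambda\varepsilon+\tau),\qquad x\in Q(\lambda r),\quad|t|\le3w.$$

For $x\in Q(\lambda r)$ and $|a|\le2w$, the equation $t+e_t(x)=a$ has a unique solution $t=T(x,a)$, and $|T|\le\frac32|a|$. Consequently
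$$u\{x,\gamma^*(x)+a\}=A\{T(x,a)\}+O(\lambda\varepsilon+\tau).\tag{A.5}$$
From $T-a=-e_T(x)$ we get $|T(x,a)-a|\le2\lambda|a|$ and
$$|\{T(x,a)-a\}-\{T(x',a')-a'\}|\le2\lambda|a-a'|+C\lambda|a|\,|x-x'|/r.$$

*Averages along other curves.* Let $m_\ell(\gamma)$ be the Lebesgue average of $u\{x,\gamma(x)\}$ over $Q(\ell)$. Take $\gamma\in\mathcal V$, $p=\gamma-\gamma^*$, $\ell\in\{\lambda r,\lambda^2r\}$, $|b|\le\lambda\|p\|_\ell$ and $x\in Q(\lambda r)$. Consider the two functions of $\xi$
$$T\{\ell\xi,p(\ell\xi)+b\}-p(\ell\xi)\qquad\text{and}\qquad T\{x,p(\ell\xi)\}-p(\ell\xi).$$
By the bounds just given, each has supremum norm and Lipschitz constant at most $C\lambda\|p\|_\ell$. Apply Lemma 3 and (A.5) to each, and in the second case average over $x$. For $\lambda$ small and $M$ large we obtain
$$|m_\ell(\gamma+b)-E_\xi A\{p(\ell\xi)\}|\le\varepsilon/100,\tag{A.6}$$
$$|E_\xi\,m_{\lambda r}\{\gamma^*+p(\ell\xi)\}-E_\xi A\{p(\ell\xi)\}|\le\varepsilon/100.\tag{A.7}$$
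In (A.7), $p(\ell\xi)$ acts as a random vertical shift of $\gamma^*$.

*Sampling error.* For $\gamma\in\mathcal V$, $|b|\le w$ and the same two values of $\ell$, we claim that
$$|R_\ell(\gamma+b)-m_\ell(\gamma+b)|\le\varepsilon/100.\tag{A.8}$$
The curve $\gamma+b$ lies in $B$. Along it, $P$ is a polynomial of degree at most $kN$ bounded by $C$. On $Q(\ell)$ it is therefore a superposition, of total weight at most $C$, of indicators of sets in $\mathcal S$.

Write $R_\ell$ as a ratio of integrals with respect to $\nu_n$. Numerator and denominator are within $Cc_0\varepsilon r^d$ of the corresponding integrals with respect to $\nu$, and $\Pr\{X\in Q(\ell)\}\ge\lambda^{2d}r^d/L$. For small $c_0$, replacing $\nu_n$ by $\nu$ thus changes the ratio by at most $Cc_0\lambda^{-2d}\varepsilon$. By Condition (1) and $|u|\le C\varepsilon$, replacing the design density by a constant changes it by at most $C\varepsilon\ell$. Taking $M$ large and $c_0$ small proves (A.8).

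*Steps 3 and 4.* By (A.6) and (A.8), each used with shifts $b$ and $0$, the curve $\gamma^*$ satisfies (3.4). So $\hat\gamma$ exists.

Let $p=\hat\gamma-\gamma^*$ and $\ell=\lambda^2r$. Every shift $b=p(\ell\xi)$ has $|b|\le\lambda\|p\|_{\lambda r}$. Apply (3.4) for $\hat\gamma$ with $\gamma'=\gamma^*$, then (A.8) twice, then (A.6) with $\gamma=\gamma^*$. This gives
$$|m_{\lambda r}(\gamma^*+b)-A(0)|\le7\varepsilon/100.$$
Averaging over $\xi$ and using (A.7), we find $|E_\xi A\{p(\ell\xi)\}-A(0)|\le8\varepsilon/100$. Now (A.6) and (A.8) give $|R_\ell(\hat\gamma)-A(0)|\le\varepsilon/10$. But $A(0)=F(z)-P(z)$, and $F(z)$ belongs to the interval used in Step 4. ∎

### A.4. Proof of Theorem 2

Put $\delta_j=2^{-j/s}/L$. Increase $M$, if necessary, so that for all $j$
$$20Lr_j+2\tau_j\le\delta_j-\delta_{j+1}.\tag{A.9}$$
Let $\mathcal X$ be either a single point or $[0,1]^d$, and let $U_j$ be the set of points within $\delta_j$ of $\mathcal X\times J$. Let $\Omega_j$ be the event that $|\nu_n(S)-\nu(S)|\le c_0\varepsilon_jr_j^d$ for all $S\in\mathcal S$ whose cube has side at most $r_j$ and lies within $\delta_j$ of $\mathcal X$.

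We show by induction that, for $j\le j_n$, $|\hat F_j-F|\le\varepsilon_j$ on $U_j$ whenever $\Omega_0,\dots,\Omega_{j-1}$ occur. This is clear for $j=0$. For the inductive step, take $z'\in U_{j+1}$ and let $z$ be its grid point. By (A.9) and Condition (3), the hypotheses of Lemma 4 hold at $z$. Comparing both points with the curve $c_0$ through $z$ gives $|F(z')-F(z)|\le C/n\le C\varepsilon_j/M$. For large $M$ the error at $z'$ is therefore at most $\varepsilon_j/2$, as required.

The constants $\lambda$ and $M$ are now fixed. Stages $j,j+1,\dots$ move the estimate by at most $2\varepsilon_j$ in total. So on the same event $|\hat F-F|\le3\varepsilon_j$ on $\mathcal X\times J$.

Each cube in the definition of $\Omega_j$ lies in one of a fixed collection of cubes of side $2r_j$. The collection has at most $C$ members if $\mathcal X$ is a point, and at most $C\varepsilon_j^{-d/s}$ otherwise. Apply (A.1) to each member with $p=Cr_j^d$. The probability of failure for that member is at most
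$$C\exp(-cn\varepsilon_j^2r_j^d)\le C\exp(-c'n\varepsilon_j^{2+d/s}),$$
a bound which is trivial when $n\varepsilon_j^2r_j^d$ is below a constant. The quantities $n\varepsilon_j^{2+d/s}$ are at least one and grow geometrically as $j$ decreases. Hence the sum of the bounds over earlier stages is at most a constant times the bound at stage $j$.

If $t\ge3\varepsilon_{j_n}$, choose the smallest $j$ with $3\varepsilon_j\le t$. Then $\varepsilon_j\ge t/6$, and (3.6) and (3.7) follow. For smaller $t$, the quantity $nt^{2+d/s}$ is bounded, and both inequalities hold on enlarging $C$.

Finally, assume Condition (4) and let $q_\beta(x)\in J$. For $y\in J$ we have $\hat F(y|x)<\beta$ when $y<q_\beta(x)-LD(x)$, and $\hat F(y|x)>\beta$ when $y>q_\beta(x)+LD(x)$. Hence
$$|\hat q_\beta(x)-q_\beta(x)|\le LD(x).\tag{A.10}$$
Since $D\le1$, integrating (3.6) and (3.7) gives the two mean squared error bounds. ∎
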